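# Minimax Estimation of Deferred Life Annuities from Many Small Samples with Delayed Entry and Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio consists of $d$ risk classes with unrelated continuous lifetime distributions. In each class, $n$ lives are observed between noninformative entry and exit ages whose joint law is unknown. The probability of being under observation at any relevant age is assumed to be at least a known number $p\le 1/16$ times the probability of surviving to that age. Put $L=\min\{n,\ln(ed)\}$. We prove that the minimax mean squared error (MSE) for the average normalized annuity is of order $\min\{1,(dnp)^{-1}+(npL)^{-2}\}$. For $d\ge np$, the minimax Wasserstein error for the whole distribution of the class annuities is of order $\min\{1,(npL)^{-1/2}\}$. The estimators are built from a reversible Markov chain driven by the data.

**Keywords:** deferred life annuity; left truncation; right censoring; bias; minimax risk.

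Consider a person aged $x$ who will receive a continuous unit income from age $x+r$ until death. Suppose the lifetime $X$ has a continuous distribution, write $S(t)=P(X>t\mid X>x)$, and let $\delta>0$ be the force of interest. The present value of this deferred annuity is

$${}_{r|}\bar a_x=\int_{x+r}^\infty e^{-\delta(t-x)}S(t)\,dt=\frac{e^{-\delta r}}{\delta}\,a,\qquad a=\int S(t)\,w(dt),\tag{1}$$

where $w$ is a shifted exponential law. We work with the normalized value $a\in[0,1]$ and allow $w$ to be any given probability measure on $(x,\infty)$. This also covers temporary annuities, annual payments and restricted life expectancy.

In [1] the annuity is estimated from one large sample of complete lifetimes, and the order of the bias and the main term of the MSE are found. An insurer's data differ in two ways. Each life is seen only for a while, and the lives fall into many small classes. Averaging over classes reduces the variance but leaves the bias. We ask how accurately such data determine the annuities.

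A sampled life has an entry age $U$ and a planned exit age $V$, with $0\le U\le V\le\infty$ and an arbitrary joint law. Given $(U,V)$, its lifetime has the class distribution conditioned on $X>U$. We record only $U$, $Z=\min(X,V)$ and $\Delta=I(X\le V)$. With $y(s)=P(U<s\le Z)$ and $\Lambda=-\ln S$, it follows that

$$P(Z\in ds,\ \Delta=1)=y(s)\,\Lambda(ds),\qquad s>x.\tag{2}$$

Our one further assumption is that, for a known $p\in(0,1]$,

$$y(s)\ge p\,S(s)\quad\text{for all } s>x \text{ up to the right end of the support of } w.\tag{3}$$

For complete lifetimes, (3) holds with $p=P(X>x)$. If $U\ge x$, it holds whenever $P(U<s\le V)\ge p$ at those ages.

We observe $n$ independent lives in each of $d$ independent classes. Every class has its own laws of $X$ and $(U,V)$, subject to (3). Let $a_1,\dots,a_d$ be the class annuities, $\theta$ their average, and $\mu$ their empirical distribution. For $p\le1/16$ and $L=\min\{n,\ln(ed)\}$, we prove that, up to absolute constants,

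$$\inf_{\hat\theta}\sup E(\hat\theta-\theta)^2\asymp\min\Big\{1,\ \frac1{dnp}+\frac1{(npL)^2}\Big\},\tag{4}$$

$$\inf_{\hat\mu}\sup E\,W_1(\hat\mu,\mu)\asymp\min\Big\{1,\ \frac1{\sqrt{npL}}\Big\}\qquad\text{if } d\ge np.\tag{5}$$

Here $W_1$ is the Wasserstein distance, that is, the largest difference between the integrals of a 1-Lipschitz function. By (4), uniformly consistent valuation is possible exactly when $npL\to\infty$. The class-by-class product-limit estimator needs $np\to\infty$.

The product-limit estimator for such data is studied in [2, 3], and jackknife bias reduction under right censoring in [4]. The closest results to (4) concern treatment effects with many covariate cells. Zeng et al. [5] proved a lower bound with a logarithmic factor, an estimator attaining it for fixed overlap is reported in [6], and Lee and Weidner [7] obtained bounds from cells of fixed size. The closest results to (5) concern populations of binomial parameters [8, 9]. In those problems a cell contributes a probability or a ratio of probabilities. Here it contributes a product of arbitrarily many ratios whose risk sets need not be nested. We know of no earlier form of (4) or (5) for truncated lifetimes.

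The new step is Theorem 1, which expresses a root of $S(t)$ through a reversible chain that consumes one life per step. The chain resembles a last-come-first-served queue [10], and the square-root gain it permits is analogous to that in [11]. We combine it with known devices: polynomial bias correction and moment matching [12], multilevel sums with coupled chains [13, 14], the Poisson estimator of an exponential [15], and weighted moment fitting [16].

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 1. Construction of the Annuity Estimator

We work within one class. Put $q=18$, a value chosen for the exponents in Lemma 1. Fix an age $t>x$.

A *stack* is a finite increasing sequence of ages in $(x,t]$. Its *top* $s$ is its last entry, with $s=x$ for the empty stack $\varnothing$. At each step, take an unused life and independently do one of the following:

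- with probability $1/(4q)$, append $Z$ provided that $\Delta=1$ and $s<Z\le t$;
- with probability $1/4$, delete the top of a nonempty stack provided that $U<s\le Z$;
- otherwise, do nothing.

Every run starts from $\varnothing$. Let $I_l$ indicate that the stack is empty after $l$ steps.

Choose a parameter $L\in[1,n]$. For $j=0,1,\dots$ set

$$B=\frac14\sqrt{\frac L{np}},\qquad k_j=\lceil B2^j\rceil,\qquad g_j=\Big\lceil\frac{4^j}{pk_j^2}\Big\rceil,\qquad z_j=k_jg_j .$$

Let $\Phi_k$ be the polynomial of degree $k-1$ with $\Phi_k(\cos^2\varphi)=\sin^2(k\varphi)/(k^2\sin^2\varphi)$. Define coefficients $\beta_{jl}$ and a statistic $\hat h_j$ by

$$b_j(u)=\Phi_{k_j}\big((1-u)^{g_j}\big)\,\frac1{z_j}\sum_{l=z_j}^{2z_j-1}(1-u)^l=\sum_l\beta_{jl}(1-u)^l,\qquad \hat h_j=\sum_l\beta_{jl}I_l .$$

The coefficients sum to one and vanish unless $z_j\le l<3z_j$.

For $j\ge1$ we also need a statistic $D_j$ that compares consecutive levels. Put

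$$\gamma_l=\beta_{jl}-\beta_{j-1,l},\qquad \Gamma=\sum_l|\gamma_l|,\qquad z=\min(z_j,z_{j-1}).$$

If $\Gamma=0$, set $D_j=0$. Otherwise draw $l$ with probability $|\gamma_l|/\Gamma$, and run two independent stacks for $l$ and $z$ steps, timed to finish together. If they are ever empty at the same moment, including the start of the second, set $D_j=0$. If not, set $D_j=\Gamma\,\mathrm{sign}(\gamma_l)(I-I')$, where $I$ and $I'$ indicate that the first and the second finish empty.

Now draw $t$ from $w$ and put

$$T_0=\prod_{m=1}^q\hat h_0^{(m)},\qquad T_j=D_j\sum_{m=0}^{q-1}\hat h_j^{(1)}\cdots\hat h_j^{(m)}\,\hat h_{j-1}^{(m+1)}\cdots\hat h_{j-1}^{(q-1)}.$$

Distinct factors use separate lives and separate randomization, with the same $t$. Each new copy of $T_j$ uses a new $t$.

Let $C_1\ge1$ be the absolute constant of Lemma 1 below, and set

$$G=\frac{npB}{32C_1}\asymp\sqrt{npL},\qquad \lambda_j=\frac{np\,k_j\,2^{-5j/2}}{32C_1}=G\,8^{-j/2}\,\frac{k_j}{B2^j}.\tag{6}$$

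If $G<1$, put $\hat a=0$. Otherwise let $J$ be the largest integer with $2^J\le G$, and put

$$\hat a=\sum_{j=0}^J\bar T_j,\tag{7}$$

where $\bar T_j$ is the average of $\lceil\lambda_j\rceil$ copies of $T_j$, all copies being independent. The estimator $\hat\theta$ is the average of (7) over the classes, truncated to $[0,1]$.

## 2. Bias and Mean Squared Error of the Estimator

**Theorem 1.** *Assume (2) and (3). Let $t>x$ lie in the support of $w$, with $S(t)>0$, and put $h=S(t)^{1/q}$. Then:*

*1) there is a probability measure $\nu$ on $[0,1]$ such that $\nu\{0\}=h$ and*
$$EI_l=\int(1-u)^l\,\nu(du),\qquad l\ge0;$$

*2) for all $\varepsilon>0$ and $\eta\in[h,1]$,*
$$\int\frac{p\varepsilon}{p\varepsilon+u}\,\nu(du)\le\eta+\varepsilon\eta^{1-q};\tag{8}$$

*3) if one stack starts a fixed number of steps before a second, independent one, the probability that they are never empty together at steps $0,\dots,z$ of the second is at most $h^{-1}\exp(-pzh^{q+4}/8)$.*

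**Proof.** Write $H(s)=S(s)^{1/q}$. On stacks $s_1<\dots<s_k$, $k\ge0$, define

$$\pi(d\sigma)=h\prod_{m=1}^k\frac{\Lambda(ds_m)}q .$$

Its total mass is $he^{\Lambda(t)/q}=1$. Moreover,

$$\pi(\varnothing)=h,\qquad \pi(\text{top}\in ds)=\frac{h\,\Lambda(ds)}{qH(s)}\quad(s>x).$$

By (2), an age in $ds$ above the current top is appended with probability $y(s)\Lambda(ds)/(4q)$. A top at $s$ is deleted with probability $y(s)/4$. Detailed balance therefore holds, and the transition operator $Q$ is self-adjoint on $L^2(\pi)$. The chain stays in place with probability at least $1/2$, so the spectrum of $Q$ lies in $[0,1]$.

Let $\nabla f(\sigma)$ be $f(\sigma)$ minus the value of $f$ at $\sigma$ with its top $s$ deleted. Then

$$\mathcal E(f):=\langle f,(1-Q)f\rangle=\frac14\int_{\sigma\ne\varnothing}y(s)(\nabla f)^2\,d\pi .$$

If $\sigma_1,\dots,\sigma_k=\sigma$ are the initial segments of $\sigma$, the Cauchy–Schwarz inequality gives

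$$(f(\sigma)-f(\varnothing))^2\le\sum_{m=1}^k2^{k-m+1}\,\nabla f(\sigma_m)^2 .$$

Integrate this over $\sigma$. The extensions of a given segment contribute a factor of at most $2e^{2\Lambda(t)/q}=2h^{-2}$. Since $y\ge ph^q$ on $(x,t]$,

$$\operatorname{Var}_\pi f\le\|f-f(\varnothing)\|^2\le\mathcal E(f)/\gamma,\qquad\gamma=ph^{q+2}/8.\tag{9}$$

Let $\nu$ be the spectral measure of $1-Q$ at the unit vector $f_0=h^{-1/2}I(\sigma=\varnothing)$. Then $EI_l=\langle f_0,Q^lf_0\rangle=\int(1-u)^l\,d\nu$. By (9), the kernel of $1-Q$ consists of the constants, so $\nu\{0\}=\langle f_0,1\rangle^2=h$. This proves 1).

For 2), choose $t'\in[x,t]$ with $H(t')=\eta$. Let $\Sigma$ be the set of stacks with no entry above $t'$, so that $\pi(\Sigma)=h/\eta$. Within $\Sigma$, a stack with top $s$ and its extensions have total relative weight $H(s)/\eta$. Expanding $f(\sigma)-f(\varnothing)$ over initial segments, we obtain

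$$hf(\varnothing)=\eta\int_\Sigma f\,d\pi-\int_{\Sigma\setminus\{\varnothing\}}H(s)\,\nabla f\,d\pi .$$

By (3),

$$\int_{\Sigma\setminus\{\varnothing\}}\frac{4H(s)^2}{y(s)}\,d\pi\le\frac{4h}p\int_x^{t'}H^{1-q}\,\frac{d\Lambda}q\le\frac hp\,\eta^{1-q}.$$

Applying Cauchy–Schwarz to each integral and then to their sum yields

$$\langle f_0,f\rangle^2=hf(\varnothing)^2\le(\eta+\varepsilon\eta^{1-q})\Big(\|f\|^2+\frac{\mathcal E(f)}{p\varepsilon}\Big).$$

Take $f=p\varepsilon(p\varepsilon+1-Q)^{-1}f_0$. Both $\langle f_0,f\rangle$ and the last bracket then equal the left side of (8), and 2) follows.

For 3), the operator $Q\otimes Q$ is nonnegative and has spectral gap at least $\gamma$. A function $f$ vanishing at $(\varnothing,\varnothing)$, a point of mass $h^2$, has variance at least $h^2\|f\|^2$. Hence the operator killed at that point has norm at most $1-\gamma h^2$. When the second stack starts, the density of the pair with respect to $\pi\otimes\pi$ has $L^2$ norm at most $h^{-1}$. The required probability is thus at most $h^{-1}(1-\gamma h^2)^z$. Theorem 1 is proved.

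**Lemma 1.** *Assume (2) and (3), and put $A_j=ET_j$. There is an absolute constant $C_1\ge1$ such that, for all $j\ge0$, the statistic $T_j$ uses at most $C_14^j/(pk_j)$ lives and*

$$\Big|a-\sum_{m=0}^jA_m\Big|\le C_14^{-j},\qquad|A_j|\le C_14^{-j},\qquad ET_j^2\le C_1^{k_j}8^{-j}.\tag{10}$$

**Proof.** We have $k_{j-1}\le k_j\le2k_{j-1}$. Since $L\le n$, also $k_j\le2^{j+1}p^{-1/2}$. Therefore

$$\frac{4^j}{pk_j}\le z_j\le\frac{5\cdot4^j}{pk_j},$$

which gives the bound on the number of lives.

It suffices to prove (10) conditionally on $t$, with $S(t)$ in place of $a$. We may assume $S(t)>0$. Indeed, if $S(t)=0$, let $t'$ increase to the first zero of $S$. The statistics are bounded, and almost surely those built with $t'$ eventually coincide with those built with $t$.

Put $\varepsilon=4^{-j}$ and $v=(1-u)^{g_j}$. For $0<u<1$,

$$0\le\Phi_k(v)\le\min\Big\{1,\frac1{k^2(1-v)}\Big\},\qquad\frac v{1-v}\le\frac1{g_ju}.$$

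The second factor of $b_j$ is at most $v$. Since $k_j^2g_j\ge1/(p\varepsilon)$,

$$b_j(0)=1,\qquad0\le b_j(u)\le\min\Big\{1,\frac{p\varepsilon}u\Big\}\le\frac{2p\varepsilon}{p\varepsilon+u}.$$

Let $h_j=E\hat h_j=\int b_j\,d\nu$ and $\bar h_j=\max(h,\varepsilon^{1/q})$. Using (8) with $\eta=h$ and with $\eta=\bar h_j$, we get

$$0\le h_j-h\le2\varepsilon h^{1-q},\qquad h_j\le4\bar h_j .$$

If $h^q\ge\varepsilon$, then $h_j^q-h^q\le q(4h)^{q-1}\cdot2\varepsilon h^{1-q}$. Otherwise $h_j^q\le4^q\varepsilon$. In both cases,

$$0\le h_j^q-S(t)\le C4^{-j}.$$

Two stacks that have been empty together are equally likely to finish empty. Hence

$$ED_j=\sum_l\gamma_l(EI_l-EI_z)=h_j-h_{j-1}.$$

Thus $ET_0=h_0^q$ and $ET_j=h_j^q-h_{j-1}^q$, which proves the first two bounds in (10).

We turn to the second moments. The recurrence for Chebyshev polynomials of the second kind shows that the absolute values of the coefficients of $\Phi_k$ sum to at most $9^k$. Consequently $|\beta_{jl}|\le9^{k_j}/z_j$ and $\Gamma\le2\cdot9^{k_j}$. The Markov property gives

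$$E\Big(\sum_{l<3z_j}I_l\Big)^2\le2\Big(\sum_{l<3z_j}EI_l\Big)^2 .$$

Since $1/z_j\le k_jp\varepsilon$,

$$\sum_{l<3z_j}(1-u)^l\le\min\{3z_j,1/u\}\le6z_jk_j\,\frac{p\varepsilon}{p\varepsilon+u}.$$

By (8), it follows that $E\hat h_j^2\le C^{k_j}\bar h_j^2$. This settles $j=0$.

For $j\ge1$, independence, part 3) of Theorem 1 and $q=18$ give

$$ET_j^2\le C^{k_j}\,\bar h_{j-1}^{34}\,\min\{1,\ h^{-1}\exp(-pzh^{22}/8)\}.$$

If $\bar h_{j-1}=4^{-(j-1)/18}$, then $\bar h_{j-1}^{34}\le C8^{-j}$. If $\bar h_{j-1}=h$, we use $pz\ge4^{j-1}/k_j$ to obtain

$$h^{33}\exp(-pzh^{22}/8)\le C(pz)^{-3/2}\le Ck_j^{3/2}8^{-j}.$$

Lemma 1 is proved.

**Theorem 2.** *Assume (2) and (3) in every class. Then:*

*1) for each $L\in[1,n]$, the estimator (7) uses at most $n$ lives, and*
$$|E\hat a-a|\le\frac C{npL},\qquad\operatorname{Var}\hat a\le\frac C{np}\Big(1+\Big(\frac L{np}\Big)^{1/4}e^{L/8}\Big);$$

*2) for $L=\min\{n,\ln(ed)\}$,*
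$$E(\hat\theta-\theta)^2\le C\min\Big\{1,\ \frac1{dnp}+\frac1{(npL)^2}\Big\}.$$

**Proof.** If $G<1$, then $npL\le C$ and there is nothing to prove. Let $G\ge1$. By (6) and Lemma 1, the number of lives used is at most

$$\sum_{j\le J}(\lambda_j+1)\frac{C_14^j}{pk_j}\le\frac n{32}\sum_{j\ge0}2^{-j/2}+\frac{C_12^{J+1}}{pB}\le\frac n8+\frac n{16}.\tag{11}$$

The bias is at most $C_14^{-J}\le4C_1/G^2$. Further,

$$\operatorname{Var}\hat a\le\sum_{j\le J}\frac{C_1^{k_j}8^{-j}}{\lambda_j}\le\frac C{np}\sum_{j\le J}C_1^{k_j}2^{-j/2}.$$

The terms with $k_j=1$ have a bounded sum. The others satisfy $2^{-j}<B$ and $k_j\le2BG=L/(256C_1)$, so their sum is at most $C\sqrt B\,e^{L/8}$. This proves 1).

By independence of the classes,

$$E(\hat\theta-\theta)^2\le\frac C{dnp}+\frac C{(npL)^2}+\frac{CL^{1/4}}{d^{7/8}(np)^{5/4}}.$$

Since $L^{3/4}\le Cd^{1/8}$, the last term is at most $C(dnp)^{-3/4}(npL)^{-1/2}$. This is a weighted geometric mean of the first two terms, so it is at most a constant times their sum. Theorem 2 is proved.

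## 3. Estimation of the Distribution of the Annuities

We use Jackson's theorem in the following form, obtained by convolving the even periodic extension of a function with the Jackson kernel.

**Theorem 3** [17, Ch. 7]. *For every 1-Lipschitz function $\psi$ on $[0,1]$ and every integer $K\ge1$, there is a function $\psi_K(s)=\sum_{m=0}^K\alpha_m\cos(\pi ms)$ with $|\psi-\psi_K|\le C/K$ and $|\psi_K'|\le1$.*

Parseval's identity gives $\sum m^2\alpha_m^2\le1$. Write $c_m(\mu)=\int\cos(\pi ms)\,\mu(ds)$. Any two probability measures on $[0,1]$ then satisfy

$$W_1(\mu',\mu'')\le\frac CK+\Big(\sum_{m=1}^K\frac{(c_m(\mu')-c_m(\mu''))^2}{m^2}\Big)^{1/2}.\tag{12}$$

**Theorem 4.** *Assume (2) and (3) in every class. Let $d\ge np$ and $L=\min\{n,\ln(ed)\}$. There is an estimator $\hat\mu$ with*
$$E\,W_1(\hat\mu,\mu)\le C\min\{1,(npL)^{-1/2}\}.$$

**Proof.** Put $K=\lfloor G/(\pi C_1)\rfloor$. If $K=0$, the claim is trivial. Otherwise $K\asymp\sqrt{npL}$. Let $J'$ be the least nonnegative integer with $4^{J'}\ge K$. In a given class put $a'=\sum_{j\le J'}A_j$, so that $|a'-a|\le C_1/K$.

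Draw independent Poisson variables $N_j$ with means $\lambda_j$. Using independent copies $T_{jl}$ of $T_j$, define

$$Y_\xi=\prod_{j=0}^{J'}\Big[I(N_j\le8\lambda_j)\prod_{l=1}^{N_j}\Big(1+\frac{\mathrm i\,\xi\,T_{jl}}{\lambda_j}\Big)\Big],\qquad|\xi|\le\pi K.$$

The same copies serve for all $\xi$. As in (11), at most $(n/4)\sum_j2^{-j/2}<n$ lives are needed.

We first bound the bias. Without the indicator, the $j$th bracket would have mean $e^{\mathrm i\xi A_j}$. By (6) and (10), $|\xi A_j|\le\lambda_j$. The indicator therefore changes that mean by at most

$$E[2^{N_j};\,N_j>8\lambda_j]\le2^{-8\lambda_j}E4^{N_j}\le e^{-2\lambda_j}.$$

For $j\le J'$ we have $\lambda_j\ge G(4K)^{-3/4}\ge K^{1/4}$. Hence

$$|EY_\xi-e^{\mathrm i\xi a'}|\le(1+e^{-2K^{1/4}})^{J'+1}-1\le C/K^2.\tag{13}$$

For the second moment,

$$E|Y_\xi|^2\le\Psi(\xi^2):=\prod_{j\le J'}\big(1+\xi^2ET_j^2/\lambda_j^2\big)^{8\lambda_j}.$$

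By (6) and (10), $\xi^2ET_j^2/\lambda_j^2\le C_1^{k_j-2}(B2^j/k_j)^2$. If $k_j\ge2$, then $1/2\le B2^j/k_j\le1$. Treating this case and $k_j=1$ separately, we find

$$\ln\big(1+\xi^2ET_j^2/\lambda_j^2\big)\le4C_1B^24^j/k_j .$$

Consequently,

$$\ln\Psi(\pi^2K^2)\le npB^2\sum_j2^{-j/2}\le L/4 .$$

All the exponents $8\lambda_j$ exceed one, so $\Psi$ is convex. Also $\Psi(0)=1$. Together with (13), this gives

$$\operatorname{Var}(\operatorname{Re}Y_{\pi m})\le(m/K)^2e^{L/4}+C/K^2,\qquad1\le m\le K.$$

Let $\hat c_m$ be the average of $\operatorname{Re}Y_{\pi m}$ over the classes. Let $\mu'$ be the empirical distribution of the numbers $\pi^{-1}\arccos(\cos\pi a')\in[0,1]$. Then $W_1(\mu',\mu)\le C_1/K$, and

$$E\sum_{m=1}^K\frac{(\hat c_m-c_m(\mu'))^2}{m^2}\le\frac{e^{L/4}}{Kd}+\frac C{K^2}\le\frac C{K^2}.$$

The last step uses $K\le\sqrt{npL}\le\sqrt{d\ln(ed)}$ and $e^{L/4}\le(ed)^{1/4}$.

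Choose $\hat\mu$ to minimize $\sum_{m=1}^K(\hat c_m-c_m(\hat\mu))^2/m^2$ over probability measures on $[0,1]$. The triangle inequality and (12) give $E\,W_1(\hat\mu,\mu')\le C/K$. Theorem 4 is proved.

Both losses are convex. The randomization in $\hat\theta$ and $\hat\mu$ can therefore be averaged out without increasing the risk.

## 4. Lower Bounds

**Theorem 5.** *Let $p\le1/16$ and $L=\min\{n,\ln(ed)\}$. With suprema taken over all class laws satisfying (3):*

*1) every estimator of $\theta$ has $\sup E(\hat\theta-\theta)^2\ge c\min\{1,(dnp)^{-1}+(npL)^{-2}\}$;*

*2) if $d\ge np$, every estimator of $\mu$ has $\sup E\,W_1(\hat\mu,\mu)\ge c\min\{1,(npL)^{-1/2}\}$;*

*3) every integrable estimator based on $n$ lives from one class has $\sup|E\hat a-a|\ge c\min\{1,(pn^2)^{-1}\}$.*

**Proof.** *A family of classes.* Choose $x<t_1<t_2<t_3$ with $w((t_2,t_3])\ge1/2$. For $\varepsilon\in(0,1]$ and $|v|\le1/2$, put $f(v)=p\varepsilon/(p\varepsilon+v^2)$. Let the lifetime be uniform on $(x,t_1]$, $(t_1,t_2]$ or $(t_3,t_3+1]$, with probabilities $1-\varepsilon$, $\varepsilon(1-f(v))$ and $\varepsilon f(v)$. Let $(U,V)$ equal $(x,t_1)$ with probability $p$, $(t_1,\infty)$ with probability $p\varepsilon+v^2$, and $(x,x)$ otherwise. Then (3) holds, and

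$$a=a(v)=a_0+\kappa\varepsilon f(v),\tag{14}$$

where $a_0$ and $\kappa\in[1/2,1]$ do not depend on $v$.

Let $P_v$ be the law of one record. Deaths in $(t_1,t_2]$ have mass $v^2$ and empty records have mass $1-p-p\varepsilon-v^2$. Nothing else in $P_v$ depends on $v$. Thus $P_v$ is a measure-valued polynomial. For complex $|v|\le1/2$, its variation norm is

$$p+p\varepsilon+|v^2|+|1-p-p\varepsilon-v^2|\le1+3(\operatorname{Im}v)^2.\tag{15}$$

Here we used $|v^2|=\operatorname{Re}v^2+2(\operatorname{Im}v)^2$, and $|\zeta|\le\operatorname{Re}\zeta+(\operatorname{Im}\zeta)^2$ for $\operatorname{Re}\zeta\ge1/2$.

*The term $(dnp)^{-1}$.* Take $\varepsilon=1$ and $\eta=\frac12\min\{1,(dnp)^{-1/2}\}$. Give all classes $v^2=p$, or give all of them $v^2=p(1+\eta)$. The chi-square divergence for one life is at most $2p\eta^2$, so the total Kullback–Leibler divergence is at most $1/2$. The two values of $\theta$ differ by at least $\eta/10$. The two-point argument gives an MSE of at least $c\eta^2$. For $d<640$ this already proves 1).

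*Two priors.* Put $\rho=\frac1{16}\sqrt{L/n}$ and $m=\lceil4L\rceil$, so that $\rho/m\asymp(nL)^{-1/2}$. Fix $v_*\in[0,1/4]$. For $-2m<k\le2m$ let

$$\varphi_k=\frac{\pi k}{2m},\qquad v_k=v_*+\rho\sin\varphi_k,\qquad F(\varphi)=\frac{\sin^2(m\varphi/2)}{m^2\sin^2(\varphi/2)}.$$

Let $\Pi_0$ put mass $F(\varphi_k)/2$ at $v_k$ for even $k$, and let $\Pi_1$ do the same for odd $k$.

The function $F$ is a trigonometric polynomial of degree $m-1$ with mean $1/m$. Each of the two grids integrates trigonometric polynomials of degree below $2m$ exactly. So $\Pi_0$ and $\Pi_1$ are probability measures with equal moments up to order $m$. Moreover,

$$\Pi_0\{v_*\}\ge1/2,\qquad\Pi_1\{|v-v_*|<\rho/m\}=0.\tag{16}$$

By (15), the norm of $P_v^{\otimes n}$ on the circle $|v-v_*|=4\rho$ is at most $e^{48n\rho^2}=e^{3L/16}$. Cauchy's estimates for the Taylor coefficients at $v_*$ give

$$\Big\|\int P_v^{\otimes n}\,d(\Pi_0-\Pi_1)\Big\|\le2e^{3L/16}\sum_{k>m}4^{-k}\le e^{-5L}.$$

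If $L=n$, the left side is zero, because $P_v^{\otimes n}$ has degree $2n\le m$. If $L=\ln(ed)$, it is at most $e^{-5}/d$. Hence, when the $d$ class parameters are drawn independently from $\Pi_0$ or from $\Pi_1$, the two laws of all the data are within $e^{-5}$ in total variation.

Suppose now that $d\ge640$ and that a function $\psi$ satisfies

$$0\le\psi\le1,\qquad\int\psi\,d\Pi_0\ge\frac12,\qquad\int\psi\,d\Pi_1\le\frac14.\tag{17}$$

By Chebyshev's inequality, the average of $\psi$ over the classes is within $1/16$ of its mean with probability at least $0.9$ under each prior. Comparing an estimate of this average with $3/8$ gives a test between the priors, whose error probabilities must sum to at least $1-e^{-5}$. Thus every estimator of the average errs by at least $1/16$ with probability at least $1/3$, for some choice of the classes.

*Parts 1) and 3).* Take $v_*=0$ and

$$\varepsilon=\min\{1,\rho^2/(4pm^2)\}\asymp\min\{1,(npL)^{-1}\}.$$

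By (16), $\psi=f$ satisfies (17). By (14), the MSE is at least $c\varepsilon^2$, which completes 1).

For 3), use the same construction with $L$ replaced by $n$. The two mixtures of $P_v^{\otimes n}$ coincide, while the prior means of $a$ differ by at least $\varepsilon/8$. Hence the bias is at least $\varepsilon/16$ in absolute value for some $v$.

*Part 2).* Suppose first that $d<640$ or $\sqrt p<16\rho/m$. Since $d\ge np$, in either case $npL\le C$. The claim then follows from 1), because $W_1$ dominates the difference of the means, and the estimated mean may be truncated to $[0,1]$.

Otherwise take $\varepsilon=1$ and $v_*=\sqrt p$. Put

$$\zeta=\frac{\kappa\rho}{10m\sqrt p},\qquad\psi(v)=\Big(1-\frac{|a(v)-a(v_*)|}\zeta\Big)_+ .$$

If $v\ge0$ and $|v-v_*|\ge\rho/m$, then $|f(v)-1/2|\ge\rho/(10m\sqrt p)$, so $\psi(v)=0$. A negative node $v_k$ must have $k\le-11$. Since $F(\varphi_k)\le4/k^2$, we get $\Pi_1\{v<0\}\le1/5$. Together with (16), this verifies (17).

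The function $\zeta\psi$ is 1-Lipschitz in $a$. Hence the $W_1$ risk is at least $c\zeta\asymp(npL)^{-1/2}$. Theorem 5 is proved.

Theorems 2, 4 and 5 establish (4) and (5). Taking $L=n$ in Theorem 2 also shows that, for $p\le1/16$, the least possible worst-case bias from $n$ lives is of order $\min\{1,(pn^2)^{-1}\}$.

The same family shows what is lost by the usual product-limit estimator, which stays constant where nobody is at risk. Take $\varepsilon=\min\{1,1/(4np)\}$ and $v^2=p\varepsilon$. Given the numbers of lives with each window, the estimator is a product of two independent factors, each with mean at least its true value. Its bias is therefore nonnegative at every age. With probability at least $3/4$, no death is seen in $(t_1,t_2]$. So on $(t_2,t_3]$ its mean is at least $3\varepsilon/4$, while $S=\varepsilon/2$. The resulting annuity has bias at least $\varepsilon/8$, however many such classes are averaged.

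## 5. Example: de Moivre's Model

Let $X$ be uniform on $(0,\omega)$. Suppose entry ages are uniform on $(x-b,\omega)$ and each life is followed for $b\le x$ years. For $x<s<\omega$,

$$y(s)=\frac1{\omega-x+b}\int_{s-b}^s\frac{\omega-s}{\omega-u}\,du\ge\frac{b(\omega-x)}{(\omega-x+b)^2}\,S(s).$$

With $\omega=100$ and $x=45$ as in [1], a one-year study satisfies (3) with $p=55/3136\approx0.0175$.

Now let $b\to0$, so that $p$ is of order $b$, and take $n\asymp p^{-2/3}$ and $d\ge e^n$. The total time observed in a class is at most $nb$, which tends to zero. Yet $npL\asymp p^{-1/3}\to\infty$. Both the average annuity and the distribution of the annuities are estimated consistently. This remains true for arbitrary, unrelated class laws satisfying (3) with this $p$.

## Conclusion

For noninformative delayed entry and censoring satisfying (3) with a known $p\le1/16$, we found three minimax orders: the bias of an annuity estimator, the MSE for the average annuity over $d$ classes and, for $d\ge np$, the Wasserstein risk for the distribution of the class annuities. Compared with the product-limit estimator, the effective class size in the bias term grows from $n$ to $n\min\{n,\ln(ed)\}$, and no estimator does better in order.

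The constants in the upper bounds are large, and no claim is made about numerical performance. Sharp constants, adaptation to an unknown $p$, and the Wasserstein risk for $d<np$ are not treated here.
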